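\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Model order reduction with two-way certification]{Model Order Reduction with Two-Way Certification: Logarithmic Order Bounds for Linear Systems with Bounded Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simulation function certifies that a system can follow its reduced-order model (ROM). It does not certify that the ROM retains what the system can do. We study how small a ROM with \emph{both} guarantees can be, for continuous-time linear systems that start at rest and have box-bounded inputs. Keep the modes that decay more slowly than a chosen rate $\lambda$. We prove that all other modes can be replaced by $O(D\ln^2(2D)\ln(\kappa D))$ damped oscillators. Here $D=(\Gamma/\eps)^2\ge1$, $\eps$ is the allowed peak error, $\Gamma$ is a weighted $L^2$ norm of the impulse response, and $\kappa$ is its relative total variation. The resulting linear ROM is \emph{sound}: a causal nonlinear interface with memory keeps the two outputs within $\eps$ forever. It is also \emph{complete}: every output of the system, delayed by $1/\lambda$, is within $\eps$ of an output of the ROM. If all modes decay faster than $\lambda$, order $O((\Gamma/\eps)^6\ln^4(\kappa\Gamma/\eps))$ suffices with no delay and with both directions causal. We then exhibit stable systems of large order $n$ on which the first bound is optimal up to a factor $O(\ln^3(1/\eps))$. At any fixed small accuracy, their least certified order is $\Theta(\ln n)$, whereas every linear time-invariant ROM driven by the system's own input needs order $\Omega(n/\ln n)$.
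\end{abstract}

\maketitle

\section{Introduction}
Controllers for temporal logic specifications are commonly synthesized on a grid, whose size is exponential in the state dimension. Model order reduction (MOR) through simulation functions (SFs) addresses this cost. One solves the problem on a reduced-order model (ROM), and an \emph{interface} converts the input of the ROM into an input of the original system, keeping the two outputs close at all times~\cite{GP09}. Samari, Nejati, and Lavaei~\cite{SNL} construct such ROMs from data. They distinguish three families of MOR methods: energy-based, Krylov-based, and SF-based. On a benchmark, they obtain a lower order with the third family than earlier work obtained with the first two.

Their certificate runs in one direction. A ROM that never moves can be followed by any system at rest, so low order is informative only if the ROM also reproduces the motions of the system. This raises two questions. What order is needed for a ROM that loses no robustly achievable specification? Does the freedom to choose an interface still help under that requirement?

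\textbf{Primary contribution.} We address both questions for linear systems that start at rest and have box-bounded inputs, and for linear time-invariant ROMs. Fix a rate $\lambda>0$, and let $n_\lambda$ count the eigenvalues with real part above $-\lambda$. The gain $\Gamma$ and the variation $\kappa$ are defined in~\eqref{eq:par}, and $0<\eps\le\Gamma$.
\begin{enumerate}
\item Every such system has a fully actuated ROM of order
\[
n_\lambda+O\big(D\ln^2(2D)\ln(\kappa D)\big),\qquad D=(\Gamma/\eps)^2,
\]
that is sound and complete with peak error $\eps$, where completeness allows a lead time $1/\lambda$ (Theorem~\ref{thm:main}). There is no further dependence on the numbers of states, inputs, or outputs. The output may be the full state, and stability is not required.
\item If $n_\lambda=0$, the lead time can be removed with order $O((\Gamma/\eps)^6\ln^4(\kappa\Gamma/\eps))$. The system and the ROM then simulate each other causally (Theorem~\ref{thm:causal}).
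\item For a family of stable systems of order $n$, the first bound is optimal up to a factor $O(\ln^3(1/\eps))$ when $\eps$ is small and $n$ exceeds a fixed power of $1/\eps$. On the same family, a ROM driven by the system's own input needs order $\Omega(n/\ln n)$ already at a fixed accuracy (Theorem~\ref{thm:lower}).
\end{enumerate}
Thus an interface can lower the order \emph{exponentially}, even when completeness is required. The matrices of our ROM satisfy the same Sylvester condition as those in~\cite{SNL}. The gain comes from the choice of poles, input set, and interface. Unlike the interface in~\cite{SNL}, ours is nonlinear and has memory.

\textbf{Related literature.} The closest work is that of Girard and Pappas~\cite{GP07}, who certify approximate bisimulation between constrained linear systems and their projections. There the precision is computed after a projection has been chosen. The hierarchical framework~\cite{GP09}, its nonlinear extension~\cite{NGS}, and the data-driven schemes~\cite{SNL,SSJL1,SSJL2} give one-directional certificates. We know of no earlier order--error law with a nearly matching lower bound for sound and complete linear ROMs with bounded inputs. Classical methods have a priori bounds in terms of Hankel singular values, including bounds on the peak error~\cite{Glover,GCP}. They apply the same input to both systems and are therefore subject to Theorem~\ref{thm:lower}(b). Size limits for finite abstractions of autonomous systems are studied in~\cite{DG}.

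Several of our tools come from other areas. The geometric phenomenon behind the upper bound is due to Kashin~\cite{Kashin} and Garnaev and Gluskin~\cite{GG}: a Euclidean ball lies close, in the maximum norm, to a subspace of logarithmic dimension. Lemma~\ref{lem:sample} is a vector-valued version of sampling estimates for Fourier matrices~\cite{RV,HR}, proved by the margin and PAC-Bayes arguments of~\cite{SFBL,LST}. Lemma~\ref{lem:predict} uses Blackwell's approachability strategy~\cite{Blackwell}. The lower bounds use theorems of Alon~\cite{Alon09} and Warren~\cite{Warren}.

\textbf{Organization.} Section~\ref{sec:problem} defines the certificates. Section~\ref{sec:design} constructs the ROM and its interface and explains how data enter. Section~\ref{sec:bench} proves the lower bounds on a benchmark, and Section~\ref{sec:conc} concludes.

\section{Problem description}\label{sec:problem}

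\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. The total variation of $f$ on $\R$, including jumps, is $\TV(f)$. A subscript $j$ on a matrix or matrix function selects its $j$th column. Inputs are measurable, and are identified if they agree almost everywhere. A map between signals is \emph{causal} if, for every $t$, its value on $[0,t]$ depends only on its argument on $[0,t]$.

\subsection{Original Systems and Reduced-Order Models}
\begin{definition}
The original system is
\begin{equation}\label{eq:sys}
\Sigma:\quad \dot x=Ax+Bu,\quad y=Cx,\quad x(0)=0,\quad u(t)\in U=[-1,1]^m,
\end{equation}
with $x\in\R^n$ and $y\in\R^p$. A ROM of order $\hat n$ is a system
\begin{equation}\label{eq:rom}
\hat\Sigma:\quad \dot{\hat x}=\hat A\hat x+\hat B\hat u,\quad \hat y=\hat C\hat x,\quad \hat x(0)=0,\quad \hat u(t)\in\hat U,
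\end{equation}
with $\hat x\in\R^{\hat n}$, $\hat y\in\R^p$, and a compact set $\hat U$ containing the origin.
\end{definition}

Put $G(s)=C(sI-A)^{-1}B$. Let $h(t)=Ce^{At}B$ for $t\ge0$ and $h(t)=0$ for $t<0$. Fix $\lambda>0$ such that no eigenvalue of $A$ has real part $-\lambda$. Let $\Pi$ be the spectral projector for the eigenvalues with real part above $-\lambda$, and let $n_\lambda$ be its rank. For all $t\in\R$, define
\begin{equation}\label{eq:g}
g(t)=h(t)-Ce^{At}\Pi B,\qquad \tilde g(t)=e^{\lambda t}g(t).
\end{equation}
Then $\tilde g$ decays exponentially in both directions, and its Fourier transform is $G(-\lambda+\ii\omega)$. We fix numbers $\Gamma>0$ and $\kappa\ge2$ such that
\begin{equation}\label{eq:par}
\sum_{j=1}^m\Big(\frac1\lambda\int_\R\|\tilde g_j(t)\|^2dt\Big)^{1/2}\le\Gamma,\qquad
\sum_{j=1}^m\TV(\tilde g_j)\le\kappa\lambda\Gamma .
\end{equation}

\begin{remark}
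If $\|e^{At}\|\le Me^{-2\lambda t}$ for $t\ge0$, then $n_\lambda=0$, and direct integration shows that one may take
\[
\Gamma=\frac{M\|C\|}{\lambda}\sum_j\|B_j\|,\qquad \kappa=2+\frac{\|A\|}{\lambda}.
\]
In this case $\Gamma$ bounds the peak output, and $\kappa$ compares the fastest time scale with the decay rate.
\end{remark}

\subsection{Two-Way Certificates}
\begin{definition}\label{def:cert}
Let $\eps>0$ and $L\ge0$, and consider the closeness relation
\begin{equation}\label{eq:close}
\|y(t)-\hat y(t)\|\le\eps\qquad\text{for all }t\ge0.
\end{equation}
A ROM is \emph{$(\eps,L)$-certified} if it has both of the following properties.
\begin{itemize}
\item \emph{Soundness.} A causal map, the interface, assigns to every input $\hat u$ of $\hat\Sigma$ an input $u$ of $\Sigma$ such that~\eqref{eq:close} holds.
\item \emph{Completeness with lead time $L$.} A map assigns to every input $u$ of $\Sigma$ that vanishes on $[0,L)$ an input $\hat u$ of $\hat\Sigma$ such that~\eqref{eq:close} holds. The restriction of $\hat u$ to $[0,t]$ depends only on that of $u$ to $[0,t+L]$.
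\end{itemize}
\end{definition}

Every input of $\Sigma$ vanishes on $[0,L)$ once it is delayed by $L$. For $L=0$, the definition says that each system causally simulates the other.

\begin{remark}\label{rem:spec}
Let a specification be any set of output signals. Say that a signal meets it \emph{with margin $\eps$} if all signals within uniform distance $\eps$ belong to it. For a certified ROM, the interface turns every solution on $\hat\Sigma$ with margin $\eps$ into a solution on $\Sigma$. By the triangle inequality, such a solution on $\hat\Sigma$ exists whenever $\Sigma$ has a solution with margin $2\eps$ that first rests for time $L$. Unsolvability on the ROM therefore rules out all such robust solutions on the original system.
\end{remark}

\begin{problem}\label{prob}
Determine the order that an $(\eps,L)$-certified ROM needs in the worst case, and compare it with the order needed when $\hat u=u$.
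\end{problem}

\section{Design of ROM and interface}\label{sec:design}
Rescaling time and output, we assume $\lambda=\Gamma=1$ in all lemmas and proofs of this section. This replaces $\eps$ by $\eps/\Gamma$ and $L$ by $\lambda L$, and leaves $\kappa$ unchanged. Put $\Gamma_j=\|\tilde g_j\|_{L^2}$, so that $\sum_j\Gamma_j\le1$.

The idea is to let each input value of the ROM stand for a \emph{plan} for the next $L$ time units. The system executes the average of the plans received during the last $L$ time units. It then suffices to approximate the response to each plan, and the approximation need not depend linearly on the plan.

Fix $0<L\le1$. The set $\mathcal W\subset L^2([0,L];\R^m)$ of plans consists of the functions with values in $U$. By~\eqref{eq:g}, the response to $w/L$ splits as
\begin{equation}\label{eq:split}
\frac1L\int_0^Lh(\tau-a)w(a)\,da=Ce^{A\tau}\xi_w+z_w(\tau),\qquad\tau\ge0,
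\end{equation}
where
\[
\xi_w=\frac1L\int_0^Le^{-Aa}\Pi Bw(a)\,da,\qquad z_w(\tau)=\frac1L\int_0^Lg(\tau-a)w(a)\,da .
\]
The first term is generated exactly by $n_\lambda$ states. To approximate the second, we begin with a sampling lemma whose bound does not depend on $p$.

\begin{lemma}\label{lem:sample}
There is an absolute constant $c_0$ with the following property. Let $\psi_1,\dots,\psi_P$ be measurable $\Cx^p$-valued functions on a probability space with measure $\nu$, with $\|\psi_l\|\le1$ everywhere. Let $0<\delta\le1/8$, and draw
\[
r\ge c_0\,\delta^{-2}\ln^2(1/\delta)\ln(2P)
\]
independent points from $\nu$. With probability at least $1/2$, every function
\[
f=\sum_{l=1}^Pb_l^\top\psi_l,\qquad b_l\in\R^p,\quad\sum_l\|b_l\|\le1,
\]
that satisfies $|f|\le\delta$ at all $r$ points also satisfies $\|f\|_{L^2(\nu)}\le9\delta$.
\end{lemma}

\begin{proof}
Consider the thresholds $\theta\in\{1/2,1/4,\dots\}$ with $\theta\ge4\delta$. Their number $J$ is at most $\log_2(1/\delta)$. Fix one and put $k=\lceil128\,\theta^{-2}\ln(4/\delta^2)\rceil$. For a list $\mathbf a=(l_i,a_i)_{i=1}^k$ with $l_i\in\{1,\dots,P\}$ and $a_i\in\R^p$, define
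\[
f_{\mathbf a}=\frac1k\sum_{i=1}^ka_i^\top\psi_{l_i},\qquad R(\mathbf a)=\nu\big(|f_{\mathbf a}|>\theta/2\big).
\]
Let $\hat R(\mathbf a)$ be the fraction of sample points at which $|f_{\mathbf a}|>\theta/2$. For fixed $\mathbf a$, the expectation over the sample satisfies
\[
\E\, e^{r(R/2-\hat R)}=\big[e^{R/2}\big(1-(1-e^{-1})R\big)\big]^r\le1 .
\]
Let $Q_0$ be the law under which all $l_i$ and $a_i$ are independent, $l_i$ is uniform, and $a_i$ is standard Gaussian. By Markov's inequality and a union bound, with probability at least $1/2$ we have $\E_{Q_0}e^{r(R/2-\hat R)}\le2J$ for all $J$ thresholds. Fix such a sample.

Given $f$, write $b_l=\pi_l\bar b_l$ with a probability vector $\pi$ and $\|\bar b_l\|\le1$. Let $Q$ be the law under which the pairs $(l_i,a_i)$ are independent, $l_i$ has law $\pi$, and, given $l_i$, the vector $a_i$ is Gaussian with mean $\bar b_{l_i}$ and identity covariance. Its relative entropy satisfies
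\[
\mathrm{KL}(Q\,\|\,Q_0)\le k(\ln P+1/2)\le k\ln(2P).
\]
Jensen's inequality in the form $\E_QF\le\mathrm{KL}(Q\,\|\,Q_0)+\ln\E_{Q_0}e^F$ gives
\begin{equation}\label{eq:pb}
\E_QR\le2\,\E_Q\hat R+\frac2r\big(k\ln(2P)+\ln(2J)\big).
\end{equation}

At any fixed point, $f_{\mathbf a}$ has mean $f$ under $Q$. The real part $Y$ of $a_i^\top\psi_{l_i}$ is a variable in $[-1,1]$ plus a conditionally centered Gaussian of variance at most one. Hence $\E_Q e^{t(Y-\E_QY)}\le e^{t^2}$ for all real $t$. The same holds for the imaginary part. Chernoff's bound yields
\[
Q\big(|f_{\mathbf a}-f|>\theta/4\big)\le4e^{-k\theta^2/128}\le\delta^2 .
\]
Since $|f|\le\delta\le\theta/4$ on the sample, it follows that $\E_Q\hat R\le\delta^2$. It also follows that $\E_QR\ge\nu(|f|>\theta)/2$. Thus~\eqref{eq:pb} implies
\[
\nu(|f|>\theta)\le4\delta^2+\frac4r\big(k\ln(2P)+\ln(2J)\big).
\]
Finally, $|f|\le1$, the smallest threshold is below $8\delta$, and $k\theta^2\lesssim\ln(1/\delta)$. Therefore
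\[
\|f\|_{L^2(\nu)}^2\le64\delta^2+\sum_\theta4\theta^2\,\nu(|f|>\theta)
\le70\delta^2+O\Big(\frac{\ln^2(1/\delta)\ln(2P)}r\Big),
\]
which is at most $81\delta^2$ if $c_0$ is large enough.
\end{proof}

Let $\mathcal E$ be the Banach space of continuous $z:[0,\infty)\to\R^p$ with $e^{\tau/2}z(\tau)\to0$ as $\tau\to\infty$, normed by
\[
\|z\|_{\mathcal E}=\sup_{\tau\ge0}e^{\tau/2}\|z(\tau)\|.
\]
The next lemma shows that one small bank of oscillators approximates the responses to all plans.

\begin{lemma}\label{lem:approx}
Let $0<\eps\le1$ and $D=1/(\eps^2L)$. There are $r\lesssim D\ln^2(2D)\ln(\kappa D)$ pairs $(j_k,s_k)$, with $\re s_k=-1$, such that the real-linear map
\[
\Cx^r\ni\zeta\mapsto v_\zeta\in\mathcal E,\qquad v_\zeta(\tau)=\re\sum_{k=1}^r\zeta_ke^{s_k\tau}G_{j_k}(s_k),
\]
is injective, and every $w\in\mathcal W$ admits a $\zeta$ with $\|z_w-v_\zeta\|_{\mathcal E}\le\eps/2$.
\end{lemma}

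\begin{proof}
Channels with $\Gamma_j=0$ do not contribute to $z_w$ and are omitted. If none remains, take $r=0$. On pairs $(j,\omega)$ define a measure and, almost everywhere, a unit vector by
\begin{equation}\label{eq:mu}
\mu(j,d\omega)=\frac{\|G_j(-1+\ii\omega)\|^2}{2\pi\Gamma_j}\,d\omega,\qquad
\vartheta(j,\omega)=\frac{G_j(-1+\ii\omega)}{\|G_j(-1+\ii\omega)\|}.
\end{equation}
By Plancherel's theorem, channel $j$ has mass $\Gamma_j$, so the total mass is at most one.

\emph{Choice of poles.} Put $\delta=\eps\sqrt L/60$ and $\Omega=\kappa^2\delta^{-4}$. Since $\|G_j(-1+\ii\omega)\|\le\TV(\tilde g_j)/|\omega|$,
\begin{equation}\label{eq:tail}
\mu(|\omega|>\Omega)\le\sum_j\min\Big\{\Gamma_j,\frac{\TV(\tilde g_j)^2}{\pi\Gamma_j\Omega}\Big\}
\le\sum_j\frac{\TV(\tilde g_j)}{\sqrt\Omega}\le\delta^2 .
\end{equation}
Let $\nu$ be the restriction of $\mu$ to $|\omega|\le\Omega$, normalized to mass one. Cover $[0,2\ln(1/\delta)]$ by $P$ consecutive half-open intervals of length $\delta/(1+\Omega)$, with left endpoints $\tau_l$. Then $\ln(2P)\lesssim\ln(\kappa D)$. Apply Lemma~\ref{lem:sample} to
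\[
\psi_l(j,\omega)=e^{(-1/2+\ii\omega)\tau_l}\vartheta(j,\omega).
\]
It provides $r\lesssim D\ln^2(2D)\ln(\kappa D)$ points $(j_k,\omega_k)$. Set $s_k=-1+\ii\omega_k$. Almost surely the numbers $|\omega_k|$ are distinct and nonzero, and $G_{j_k}(s_k)\ne0$. We may therefore assume that $\zeta\mapsto v_\zeta$ is injective.

\emph{Approximation.} Let $W_j$ be the Fourier transform of $e^aw_j(a)$, extended by zero outside $[0,L]$. The convolution theorem for $L^2$ functions gives the absolutely convergent representation
\begin{equation}\label{eq:four}
e^\tau z_w(\tau)=\frac1{2\pi L}\sum_j\int_\R e^{\ii\omega\tau}G_j(-1+\ii\omega)W_j(\omega)\,d\omega .
\end{equation}
In particular, $z_w\in\mathcal E$. By the Hahn--Banach theorem, it suffices to prove $|\Lambda(z_w)|\le\eps/2$ for every functional $\Lambda$ on $\mathcal E$ of norm at most one that annihilates all $v_\zeta$. By the Riesz theorem, $\Lambda(z)=\int e^{\tau/2}z(\tau)^\top d\phi(\tau)$ for an $\R^p$-valued measure $\phi$ of total variation at most one. Put
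\[
f(j,\omega)=\int e^{(-1/2+\ii\omega)\tau}\vartheta(j,\omega)^\top d\phi(\tau).
\]
Then $|f|\le1$, and $f$ vanishes at the sampled points.

Let $b_l$ be the value of $\phi$ on the $l$th interval, and put $f^\circ=\sum_lb_l^\top\psi_l$. For $|\omega|\le\Omega$, the function $e^{(-1/2+\ii\omega)\tau}$ varies by at most $\delta$ on each interval, and has modulus at most $\delta$ beyond the last one. Hence $|f-f^\circ|\le\delta$ for these frequencies. In particular, $|f^\circ|\le\delta$ on the sample, and so $\|f^\circ\|_{L^2(\nu)}\le9\delta$. With~\eqref{eq:tail}, we obtain $\|f\|_{L^2(\mu)}\le11\delta$. Now~\eqref{eq:four} and the Cauchy--Schwarz inequality give
\begin{align*}
|\Lambda(z_w)|&=\frac1{2\pi L}\Big|\sum_j\int f(j,\omega)\,\|G_j(-1+\ii\omega)\|\,W_j(\omega)\,d\omega\Big|\\
&\le\frac{\|f\|_{L^2(\mu)}}L\Big(\sum_j\Gamma_j\int_0^Le^{2a}w_j(a)^2\,da\Big)^{1/2}
\le\frac{11e\,\delta}{\sqrt L}\le\frac\eps2 .\qedhere
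\end{align*}
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider any system~\eqref{eq:sys}, with $\lambda$, $n_\lambda$, $\Gamma$, and $\kappa$ as in Section~\ref{sec:problem}. Let $0<\eps\le\Gamma$ and $0<L\le1/\lambda$, and put $D=\Gamma^2/(\eps^2\lambda L)$. There is an $(\eps,L)$-certified ROM with
\[
\hat n-n_\lambda\lesssim D\ln^2(2D)\ln(\kappa D).
\]
It has $\hat B=I$ and a compact, convex, symmetric input set. Moreover, there are matrices $\Theta$ and $\Xi$ with
\begin{equation}\label{eq:syl}
A\Theta+B\Xi=\Theta\hat A,\qquad\hat C=C\Theta .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Matrices.} Take the pairs $(j_k,s_k)$ from Lemma~\ref{lem:approx}. The state of the ROM is $(\xi,\zeta)\in\operatorname{range}(\Pi)\times\Cx^r$, a real space of dimension $n_\lambda+2r$. With $\mathbf e_j$ the $j$th unit vector of $\R^m$, set
\begin{gather*}
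\hat A(\xi,\zeta)=(A\xi,s_1\zeta_1,\dots,s_r\zeta_r),\qquad
\Xi(\xi,\zeta)=\re\sum_k\zeta_k\mathbf e_{j_k},\\
\Theta(\xi,\zeta)=\xi+\re\sum_k\zeta_k(s_kI-A)^{-1}B_{j_k},
\end{gather*}
together with $\hat B=I$ and $\hat C=C\Theta$. The identity $A(sI-A)^{-1}+I=s(sI-A)^{-1}$ gives~\eqref{eq:syl}. Also,
\begin{equation}\label{eq:free}
\hat Ce^{\hat A\tau}(\xi,\zeta)=Ce^{A\tau}\xi+v_\zeta(\tau).
\end{equation}

\emph{Input set.} Define
\begin{equation}\label{eq:U}
\begin{aligned}
\mathcal Z&=\{(w,\zeta)\in\mathcal W\times\Cx^r:\ \|z_w-v_\zeta\|_{\mathcal E}\le\eps/2\},\\
\hat U&=\{(\xi_w,\zeta):\ (w,\zeta)\in\mathcal Z\}.
\end{aligned}
\end{equation}
The map $w\mapsto z_w$ is bounded from $L^2$ to $\mathcal E$, and $\zeta\mapsto v_\zeta$ is injective. Hence $\mathcal Z$ is a closed, bounded, convex, symmetric subset of a Hilbert space. It is weakly compact, so $\hat U$ has the stated properties.

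We need measurable right inverses of the linear maps $(w,\zeta)\mapsto(\xi_w,\zeta)$ and $(w,\zeta)\mapsto w$ on $\mathcal Z$. The second is onto $\mathcal W$ by Lemma~\ref{lem:approx}. For either map $F$, assign to $b\in F(\mathcal Z)$ its preimage of least norm in $\mathcal Z$. This assignment is Borel, being the pointwise limit, as $i\to\infty$, of the continuous maps
\[
b\mapsto\operatorname*{argmin}_{z\in\mathcal Z}\big(\|Fz-b\|^2+\|z\|^2/i\big).
\]

\emph{Closeness.} Let $s\mapsto(w_s,\zeta_s)$ be any measurable path in $\mathcal Z$, with $w_s(a)$ chosen jointly measurable. Consider the inputs
\begin{equation}\label{eq:interface}
\hat u(s)=(\xi_{w_s},\zeta_s),\qquad u(t)=\frac1L\int_{\max\{0,t-L\}}^tw_s(t-s)\,ds .
\end{equation}
Since $U$ is convex and contains the origin, $u$ is admissible. Fubini's theorem, \eqref{eq:split}, and~\eqref{eq:free} give
\begin{align*}
y(t)&=\int_0^t\big(Ce^{A(t-s)}\xi_{w_s}+z_{w_s}(t-s)\big)\,ds,\\
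\hat y(t)&=\int_0^t\big(Ce^{A(t-s)}\xi_{w_s}+v_{\zeta_s}(t-s)\big)\,ds .
\end{align*}
The first terms cancel, and therefore
\[
\|y(t)-\hat y(t)\|\le\frac\eps2\int_0^te^{-(t-s)/2}\,ds\le\eps .
\]

\emph{Soundness.} Given $\hat u$, let $(w_s,\zeta_s)$ be the selected preimage of $\hat u(s)$, and define $u$ by~\eqref{eq:interface}. This map is causal.

\emph{Completeness.} Given $u$ vanishing on $[0,L)$, put $w_s(a)=u(s+a)$, and let $(w_s,\zeta_s)$ be its selected preimage. The path $s\mapsto w_s$ is continuous in $L^2$, so the lifted path is measurable. The average in~\eqref{eq:interface} equals $\min\{1,t/L\}\,u(t)=u(t)$. Finally, $\hat u(s)$ depends only on $u$ on $[s,s+L]$.
\end{proof}

In summary, the design has four steps: keep the $n_\lambda$ slow modes, sample further poles from the power spectrum~\eqref{eq:mu}, take the input set~\eqref{eq:U}, and apply the interface~\eqref{eq:interface}.

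\begin{remark}
The certificate can be expressed by an SF. In normalized units, put
\[
\mathcal V(t)=\Big\|\int_0^t(z_{w_s}-v_{\zeta_s})(t-s+\cdot)\,ds\Big\|_{\mathcal E}.
\]
This is the weighted peak of the future output gap if no further plans arrive. It depends only on $x(t)$, $\hat x(t)$, and the pending plans. It satisfies $\|y(t)-\hat y(t)\|\le\mathcal V(t)$ and $\mathcal V(t')-\eps\le e^{-(t'-t)/2}(\mathcal V(t)-\eps)$ for $t'\ge t$. Unlike the SF in~\cite{SNL}, it is not quadratic.
\end{remark}

\subsection{Removing the lead time}
The ROM above needs advance notice of the system's input. The input itself cannot be predicted. However, one can commit in advance to a substitute that produces almost the same output.

We use the following inequality~\cite{Xu}. In a real $L^q$ space with $2\le q<\infty$, if $\Lambda_a$ is the derivative of $\|\cdot\|_q^2$ at $a$, then
\begin{equation}\label{eq:smooth}
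\|a+b\|_q^2\le\|a\|_q^2+\Lambda_a(b)+(q-1)\|b\|_q^2 .
\end{equation}
It extends to $\R^p$-valued functions because Gaussian variables embed Euclidean space isometrically in $L^q$.

\begin{lemma}\label{lem:predict}
Suppose $n_\lambda=0$. Let $0<\eta\le1/2$, $q=4\ln(\kappa/\eta)$, and $L=\eta^4/q$. To every input $u$ of $\Sigma$ one can assign an input $u'$ that vanishes on $[0,2L)$, whose restriction to $[0,t+L]$ depends only on that of $u$ to $[0,t]$, and whose output stays within $35\eta$ of the output of $u$.
\end{lemma}

\begin{proof}
Here $g=h$. Let $h_j^\circ$ equal $h_j$ where $\|\tilde g_j\|\le\Gamma_j/\eta$, and zero elsewhere. Then
\begin{equation}\label{eq:clip}
\sum_j\int\|h_j-h_j^\circ\|\le\eta,\qquad\sum_j\|h_j^\circ(t)\|\le e^{-t}/\eta .
\end{equation}
Use the norm $\|z\|_q=(\int_0^\infty e^{q\tau/2}\|z(\tau)\|^qd\tau)^{1/q}$. For $w\in\mathcal W$, put $R_w(\tau)=\int_0^Lh^\circ(\tau-a)w(a)\,da$. By~\eqref{eq:clip}, $\|R_w(\tau)\|\le2Le^{-\tau}/\eta$, and hence $\|R_w\|_q\le2L/\eta$.

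Divide time into rounds $[kL,(k+1)L)$, and let $u_k,u_k'\in\mathcal W$ be the pieces of $u,u'$ in round $k$. We treat even and odd rounds separately, setting
\[
\rho_0=\rho_1=0,\qquad d_k=R_{u_k}-R_{u_k'},\qquad\rho_{k+2}(\tau)=(\rho_k+d_k)(\tau+2L).
\]
The functional $w\mapsto\Lambda_{\rho_k}(R_w)$ has the form $\int_0^L\beta_k(a)^\top w(a)\,da$. Choose $u_k'=\sgn\beta_k$ componentwise, with $\sgn0=0$. This choice depends only on rounds up to $k-2$, and $u_0'=u_1'=0$. Thus $u'$ has the required timing.

Whatever $u_k$ is, we have $\Lambda_{\rho_k}(d_k)\le0$. By~\eqref{eq:smooth} and the weight in the norm,
\[
\|\rho_k+d_k\|_q^2\le\|\rho_k\|_q^2+\frac{16qL^2}{\eta^2},\qquad\|\rho_{k+2}\|_q\le e^{-L}\|\rho_k+d_k\|_q .
\]
Since $1-e^{-2L}\ge L$, induction gives $\|\rho_k+d_k\|_q^2\le16qL/\eta^2=16\eta^2$.

Let $y^\circ=h^\circ*(u-u')$. For $0\le\tau<L$,
\[
y^\circ(kL+\tau)=(\rho_k+d_k)(\tau)+(\rho_{k-1}+d_{k-1})(\tau+L),
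\]
where the last term is absent for $k=0$. So $y^\circ$ has unweighted $L^q$ norm at most $8\eta$ on each round. Given $t$, take a subinterval of its round that contains $t$ and has length $L/\kappa$. At some point $t'$ of this subinterval,
\[
\|y^\circ(t')\|\le8\eta\,(q\kappa/\eta^4)^{1/q}\le8\eta\,e^{1/e}e\le32\eta .
\]
By~\eqref{eq:clip}, the true gap $h*(u-u')$ has norm at most $34\eta$ at $t'$. It is Lipschitz with constant $2\sum_j\TV(h_j)\le4\sum_j\TV(\tilde g_j)\le4\kappa$. Its norm at $t$ is therefore at most $34\eta+4L\le35\eta$.
\end{proof}

\begin{theorem}\label{thm:causal}
If $n_\lambda=0$ and $0<\eps\le\Gamma$, there is an $(\eps,0)$-certified ROM, of the form described in Theorem~\ref{thm:main}, with
\[
\hat n\lesssim(\Gamma/\eps)^6\ln^4(\kappa\Gamma/\eps).
\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/36$ and take $q$ and $L$ from Lemma~\ref{lem:predict}. Theorem~\ref{thm:main} gives an $(\eta,L)$-certified ROM with $D=q\eta^{-6}$. Since $q$, $\ln(2D)$, and $\ln(\kappa D)$ are all $O(\ln(\kappa/\eps))$, its order is as claimed. Soundness is inherited. For completeness, map $u$ to $u'$ and then to the ROM input assigned to $u'$. The composition is causal, and its error is at most $35\eta+\eta=\eps$.
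\end{proof}

\begin{remark}
Suppose that some channels of $u$ are measured disturbances. Apply Theorem~\ref{thm:causal} separately to the control and disturbance channels, and add the outputs of the two ROMs. Composing the causal maps then transfers full-information strategies between the system and the ROM, in both directions, with error $2\eps$.
\end{remark}

\subsection{Construction from data}
Suppose $n_\lambda=0$ and that valid values of $\lambda$, $\Gamma$, and $\kappa$ are known, while the matrices are not. Record $m+1$ noise-free trajectories from a common initial state: one with zero input, and one with a unit step in each channel. For $m=1$, this is a two-trajectory experiment of the kind used in~\cite{SNL}. Subtracting the zero-input record gives the step responses. With sampling period $\tau_s$ and duration $T$, their forward differences give the averages of $h$ over the sampling intervals. Extended by zero, these form a piecewise constant kernel $\bar h$ with
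\[
\sum_j\int_0^\infty\|h_j-\bar h_j\|\le\tau_s\sum_j\TV(h_j)+\sum_j\int_T^\infty\|h_j\|
\le\Gamma\big(2\kappa\lambda\tau_s+e^{-\lambda T}\big)=:\eps_d .
\]
Apart from~\eqref{eq:syl}, the proofs above do not need a state-space realization. They apply to $\bar h$, with its own parameters~\eqref{eq:par}, with its Laplace transform in place of $G$, and with $\hat C\zeta=v_\zeta(0)$. Under any admissible input, the outputs of $h$ and $\bar h$ differ by at most $\eps_d$. An $(\eps,L)$-certified ROM for $\bar h$ is thus $(\eps+\eps_d,L)$-certified for $\Sigma$.

\subsection{Limitations}
The theorems bound the state dimension of the ROM. They do not bound the cost of describing $\hat U$ or of evaluating the interface, which solves a convex problem and stores pending plans. The constants are large. The interface is feedforward, so modes that do not decay are matched only in the nominal model. We do not determine whether a static linear interface can attain the same order, or whether the exponents in Theorem~\ref{thm:causal} are necessary.

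\section{A benchmark with lower bounds}\label{sec:bench}
Consider a damped string with $N$ modes, one input, and one output, whose impulse response for $t\ge0$ is
\begin{equation}\label{eq:string}
h(t)=e^{-2t}\psi(t),\qquad\psi(t)=\sqrt{\frac2N}\sum_{k=1}^N\chi_k\cos(2\pi kt),\qquad\chi_k\in\{-1,1\}.
\end{equation}
It has order $n=2N$ and poles $-2\pm2\pi k\ii$. Take $\lambda=1$, so that $n_\lambda=0$. The function $\psi$ has period one and satisfies $\int_0^1\psi^2=1$, $\int_0^1|\dot\psi|\le2\pi N$, and $|\psi(0)|\le\sqrt{2N}$. Summing over periods shows that $\TV(h)$ and $\TV(\tilde g)$ are at most $14N$, and that one may take $\Gamma=2$ and $\kappa=7N$.

We use two known results.
\begin{itemize}
\item \emph{Rank bound}~\cite{Alon09}. A real $M\times M$ matrix with unit diagonal and off-diagonal entries of modulus at most $\eta$, where $M^{-1/2}\le\eta<1/4$, has rank $\gtrsim\ln M/(\eta^2\ln(1/\eta))$.
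\item \emph{Sign patterns}~\cite{Warren,Alon95}. A list of $M$ real polynomials of degree at most $d$ in $v\le M$ variables takes at most $(8edM/v)^v$ sign patterns in $\{-1,0,1\}^M$.
\end{itemize}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ and $N_0$ such that, for every $N\ge N_0$, the signs in~\eqref{eq:string} can be chosen with both of the following properties.
\begin{enumerate}
\item[(a)] If $0<\eps\le\eps_0$ and $N\ge\eps^{-20}$, then for every $L\ge0$, every $(\eps,L)$-certified ROM has
\[
\hat n\ge\frac{c\ln N}{\eps^2\ln(1/\eps)} .
\]
\item[(b)] Every ROM that is driven by $\hat u=u$ and satisfies $|y(t)-\hat y(t)|\le1/320$ for all inputs and times has $\hat n\ge cN/\ln N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose the signs independently and uniformly. Then $\E\,\psi(t)^4\le12$, so $\int_0^1\psi^4\le24$ with probability at least $1/2$. On this event, H\"older's inequality gives $\int_0^1|\psi|\ge24^{-1/2}$, and hence
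\begin{equation}\label{eq:gamma}
\int_0^1|h|\ge\gamma:=1/40 .
\end{equation}

\emph{Part (a).} We show that~\eqref{eq:gamma} implies (a). The system can produce a high peak, but only rarely. A linear ROM must therefore hold an approaching peak in its state long before the peak occurs.

First, for all $\omega$,
\[
|G(-1+\ii\omega)|\le\frac1{\sqrt{2N}}\sum_{1\le|k|\le N}\frac1{|1+\ii(\omega-2\pi k)|}\lesssim\frac{\ln N}{\sqrt N}.
\]
Plancherel's theorem and causality give $\int_0^te^{2s}y(s)^2ds\lesssim e^{2t}\ln^2N/N$ for every output of $\Sigma$. Thus $\int_Iy^2\lesssim\ln^2N/N$ on every interval $I$ of length two. Every output is also Lipschitz with constant $\TV(h)\le14N$. With $\Delta=\eps/(14N)$, the inequality $|y(t)|>2\eps$ therefore implies $|y|>\eps$ on $[t,t+\Delta]$. By soundness, the following holds with $S=\lceil c_1\eps^{-3}\ln^2N\rceil$ and an absolute constant $c_1$.
\begin{quote}
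$(*)$ For every ROM output $\hat y$, any set of $\Delta$-separated times in an interval of length one contains at most $S$ times with $|\hat y|>3\eps$.
\end{quote}

Put $a=1/(S+1)$. For large $N_0$, we have $\Delta\le a\le1/2$. We claim that every ROM output satisfies
\begin{equation}\label{eq:slow}
|\hat y(a)|\le6\eps .
\end{equation}
Suppose that an input $\hat u^*$ violates this. On each of $S+1$ consecutive intervals of length $a$, apply either zero or a translate of $\hat u^*$. The two choices give outputs at the end of the interval that differ by more than $6\eps$. One of them thus has modulus above $3\eps$. Making that choice on every interval contradicts $(*)$.

By~\eqref{eq:gamma}, some input vanishing on $[0,L)$ gives $y(T)\ge\gamma$ at $T=L+1$. Completeness provides a ROM output that is at least $\gamma-\eps$ at time $T$. Set its input to zero after time $T-a$. By~\eqref{eq:slow}, the new trajectory satisfies $\hat y(T)\ge\gamma-7\eps\ge\gamma/2$ if $\eps_0$ is small. For $0\le k,l\le\lfloor a/\Delta\rfloor$, put
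\[
H_{kl}=\hat y\big(T+(k-l)\Delta\big)=\big(\hat Ce^{\hat Ak\Delta}\big)\big(e^{-\hat Al\Delta}\hat x(T)\big).
\]
This matrix has rank at most $\hat n$. By $(*)$, at most $S$ values of $k-l$ give $|H_{kl}|>3\eps$. Greedy selection yields a principal submatrix with off-diagonal entries of modulus at most $3\eps$ and size
\[
M\ge\frac{a/\Delta}{2S+1}\gtrsim\frac{N\eps^5}{\ln^4N}.
\]
Since $N\ge\eps^{-20}$, we have $M\ge\sqrt N$ for large $N_0$. Divide the submatrix by $\hat y(T)$ and apply the rank bound with $\eta=6\eps/\gamma$. This value lies in $[M^{-1/2},1/4)$ for small $\eps_0$, and (a) follows.

\emph{Part (b).} Put $K=N^2$ and $r=\lfloor cN/\ln N\rfloor$. Let $\mathcal P$ be the set of sign patterns of the first $K$ terms of real linear recurrence sequences of order at most $r$. Each such term is a polynomial of degree at most $K$ in the $r$ coefficients and the $r$ initial values. Hence $|\mathcal P|\le(11N^4)^{2r}$.

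For a fixed pattern $\sigma$, write
\[
X_\sigma:=\frac1K\sum_{l=0}^{K-1}\sigma_l\,h(l/K)=\frac1{\sqrt N}\sum_{k=1}^N\chi_k\beta_k,
\]
where the $\beta_k$ do not depend on the signs $\chi_k$. The sequences $\sqrt2\cos(2\pi kl/K)$, $1\le k\le N$, are orthonormal for the uniform measure on $l$. Bessel's inequality gives $\sum_k\beta_k^2\le1$. By Hoeffding's inequality, $X_\sigma\ge\gamma/2$ has probability at most $e^{-N\gamma^2/8}$. For small $c$ and large $N_0$, the union of these events over $\mathcal P$ has probability below $1/2$. We can thus fix signs satisfying both~\eqref{eq:gamma} and
\begin{equation}\label{eq:corr}
X_\sigma<\gamma/2\qquad\text{for all }\sigma\in\mathcal P .
\end{equation}

Suppose that a ROM as in (b) has order at most $r$, and let $\hat h$ be its impulse response. The worst input on $[0,1]$ shows that $\int_0^1|h-\hat h|\le1/320=\gamma/8$. Hence, for some $t_0\in[0,1/K)$, the average of $|h-\hat h|$ over the points $t_0+l/K$ is at most $\gamma/8$. By the Cayley--Hamilton theorem, the pattern $\sigma_l=\sgn\hat h(t_0+l/K)$ belongs to $\mathcal P$.

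Since $\TV(h)\le14N$, the average of $|h(t_0+l/K)-h(l/K)|$ is at most $14/N$, and the average of $|h(l/K)|$ is at least $\gamma-14/N$. Using $b\sgn b'\ge|b|-2|b-b'|$, we obtain
\[
X_\sigma\ge\gamma-\frac{14}N-2\Big(\frac\gamma8+\frac{14}N\Big)\ge\frac\gamma2
\]
for large $N_0$. This contradicts~\eqref{eq:corr}.
\end{proof}

In the range of part (a), Theorem~\ref{thm:main} with $L=1$ gives $\hat n\lesssim\eps^{-2}\ln^2(1/\eps)\ln N$. The two bounds differ by a factor $O(\ln^3(1/\eps))$. Table~\ref{tab} lists the consequences at fixed accuracy. Its first row covers balanced truncation, moment matching, and every other method that returns a linear time-invariant model driven by $u$.

\begin{table}[h]
\caption{Least ROM order for the benchmark of Theorem~\ref{thm:lower}, for fixed sufficiently small $\eps$ and $n\to\infty$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Certificate & Lower bound & Upper bound\\
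\midrule
Same input & $\Omega(n/\ln n)$ & $n$\\
Sound and complete, no lead time & $\Omega(\ln n)$ & $O(\ln^4n)$\\
Sound and complete, lead time $1/\lambda$ & $\Omega(\ln n)$ & $O(\ln n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
For linear systems that start at rest and have box-bounded inputs, we constructed linear ROMs that are sound, and complete after a lead time of one time constant. Beyond the retained slow modes, their order is $(\Gamma/\eps)^2\ln\kappa$ up to logarithms of $\Gamma/\eps$. This law is optimal in the worst case when $\eps/\Gamma$ is small and $\kappa$ exceeds a fixed power of $\Gamma/\eps$. When no slow modes are retained, the lead time can be removed at an order that remains polylogarithmic in $\kappa$. The benchmark shows that reduction through an interface can be exponentially stronger than linear time-invariant input--output reduction. Finding compact descriptions of the input set and the interface remains open.

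\end{document}
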